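# When a Redundant Modality Makes Learning Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

A second modality may help a learner even if it says nothing new about the label, because it may shorten the computation. The known average-case examples are purpose-built cryptographic constructions. It has been open whether a natural task shows this effect, and exactly what hardness the effect requires.

<p align="center"><i>When can a redundant modality make an intractable learning problem tractable?</i></p>

We study this question through the quality of a representation, measured by the best efficient head that can be placed on it. We prove that a constant gain in risk is possible if and only if public-key encryption exists, with both statements taken for polynomial-size circuits and infinitely many input sizes. One extra bit per example then suffices. We also give a separation in a plain linear model. One modality is a vector of Poisson word counts, the other is the sum of the word embeddings together with a random offset, and the label is a noiseless periodic neuron of the latter. With the counts available in training, the neuron is learnable in polynomial time. Without them, under the Learning with Errors assumption, no efficient learner beats a constant prediction by more than $o(1)$.

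## 1 Introduction

Models are often trained on several modalities and deployed on one. Huang et al. [1] explained the benefit of extra modalities through *latent representation quality*. They mask the unused modalities, freeze the representation, and ask how small a risk the best head can reach. Their analysis assumes that empirical risk can be minimized exactly, so it leaves computation aside.

Lu [3] showed that a second modality can also remove a computational obstacle, in the worst case. Karchmer [4] obtained an average-case separation from low-noise learning parity with noise. He proved that, in his setting, such separations imply key agreement. He describes his construction as pathological, restates Lu's question of whether a natural separation exists, and asks for the minimal hardness assumption. Both questions are instances of the following one:

<p align="center"><i>When can a redundant modality make an intractable learning problem tractable?</i></p>

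We answer it in two parts:

- (What) Which hardness assumption is necessary and sufficient?
- (Where) Does the effect occur in a familiar data model?

For the first part we use a quality measure like that of [1] and allow only efficient heads. A head that nearly attains this quality samples labels that no efficient uni-modal test can tell from real ones, beyond a small advantage. A better multi-modal learner can tell them apart. The second modality therefore acts as a decryption key.

For the second part we give a model in which both modalities encode the same latent phase, resembling the shared latent space of [1]. One encoder is easy to learn and the other is hard. Once the easy one is known, the hard one follows from a linear system.

Our contributions are the following.

- Any constant gain from a redundant modality, under any bounded loss on finitely many actions and classes, yields public-key encryption (Theorem 1). The implication in [4] requires uni-modal learners to be at chance. Ours also covers, for example, a drop in error from 10% to 9%.
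- Any public-key encryption scheme yields a task on which one extra bit per training example lowers the risk from $1/2$ to $0$, up to negligible terms (Theorem 2). This identifies the minimal assumption.
- A linear bag-of-words model labelled by one periodic neuron separates multi-modal from uni-modal learning under a standard lattice assumption (Theorem 3). The labels can be binary, there is no noise, and the lower bound covers improper learners that know the dictionary.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 discusses their limits, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Theory of Multi-modal Learning.** Statistical benefits of extra modalities are proved in [1, 2]. Training with a modality that is absent at test time is the privileged information model of Vapnik and Vashist [5]. Lu's separation [3] rests on an NP-hard problem about intersections of two halfspaces. The closest work is Karchmer's [4], whose average-case model we adopt. His task has $(n+1)$-bit labels modelled on the ciphertexts of a particular cryptosystem. Bokov et al. [6] give separations in which the privileged features come from a quantum computer.

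**Prediction and Cryptography.** Karchmer's protocol, which builds on Pietrzak and Sjödin [7], sends either true labels or uniformly random ones. We replace the random labels by samples from a near-optimal head. That such a head is a simulator is a known principle, found in work on pseudoentropy [8] and outcome indistinguishability [9]. We choose the head along a subsequence of input sizes as in Haitner et al. [10], whose dichotomy for two-party protocols yields interactive key agreement. Our protocol has two messages, which is what Theorem 2 matches. Restricting the class of heads also underlies the usable information of Xu et al. [11]. Our amplification step is polarization [12, 13].

**Periodic Neurons and Lattices.** Song, Zadik and Bruna [14] proved that noisy periodic neurons are hard to learn from Gaussian inputs. Our lower bound uses Learning with Errors (LWE) [15], the rounding argument of Banerjee, Peikert and Rosen [16], and a pigeonhole argument in the style of Aggarwal and Regev [17]. Our learner refines a phase from coarse to fine scales, as in phase estimation [18].

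**Notation.** Let $[n]=\{1,\dots,n\}$ and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. *Efficient* means computed by randomized circuits of size polynomial in $n$. We write $\mathrm{negl}(n)$ for a quantity that is eventually below every inverse polynomial. Real arithmetic and sampling from explicit distributions are carried out with exponentially small error, which we suppress.

## 3 The Computational Multi-modal Formulation

An input $\mathbf x=(x^{(1)},x^{(2)})$ has two modalities, and its label is $y\in[L]^k$. Ordinary classification has $k=1$. For each size $n$, a *task family* draws a *link* $\omega$ and, independently, a *target* $\tau$. Examples are then i.i.d. with law

$$
\mathbb P(\mathbf x,y\mid\omega,\tau)=\mathbb P_\omega(\mathbf x)\;\mathbb P_\tau\big(y\mid x^{(1)}\big). \tag{1}
$$

The link says how the modalities are related. The target says how the first modality is labelled.

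For $\mathcal M\subseteq\{1,2\}$, the mask $p_{\mathcal M}$ of [1] replaces each modality outside $\mathcal M$ by $\perp$. An *$\mathcal M$-learner* $\Lambda$ receives $m$ examples $(p_{\mathcal M}(\mathbf x_i),y_i)$ and a masked test input, and outputs a vector $a\in\mathcal A^k$ of actions. Its risk is

$$
r_n(\Lambda)=\mathbb E\Big[\frac1k\sum_{i=1}^k\ell\big(a[i],y[i]\big)\Big],
$$

where $y$ is the test label and the expectation is over all randomness. An efficient learner may use any polynomial number of examples. Fixing the training set and the learner's coins gives a *predictor*.

A family has a **computational gap $\gamma$ on an infinite set $I\subseteq\mathbb N$** if there is an efficient $\{1,2\}$-learner $\Lambda$ such that every efficient $\{1\}$-learner $\Lambda'$ satisfies

$$
r_n(\Lambda')\ge r_n(\Lambda)+\gamma\qquad\text{for all large }n\in I. \tag{2}
$$

**Example.** Let $x^{(2)}$ be the text of a document and $x^{(1)}$ its embedding. The link is the embedding table, and the target is a classifier that reads only the embedding.

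**Why Is the Second Modality Redundant?** By (1), given the first modalities of all training and test inputs, their second modalities are independent of all the labels. An unbounded $\{1\}$-learner can therefore sample the second modalities from their conditional law and run any $\{1,2\}$-learner. It obtains the same risk from the same number of examples. Any gap in (2) is due to computation alone.

**What Is Meant by Encryption?** *Public-key encryption on $I$* consists of efficient key generation, encryption and decryption algorithms for one-bit messages. For $n\in I$, decryption fails with negligible probability. Every efficient adversary holding the public key has negligible advantage in distinguishing encryptions of $0$ and $1$.

## 4 Main Results

All task families are subject to the following two assumptions.

**Assumption 1.** The link, the target, the input given the link, and the label given the target and $x^{(1)}$ can each be sampled efficiently.

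**Assumption 2.** The number of classes $L$ and the finite action set $\mathcal A$ do not depend on $n$. The loss $\ell:\mathcal A\times[L]\to[0,1]$ is fixed and rational-valued, and $k\le\mathrm{poly}(n)$.

Assumption 2 covers the zero-one loss, cost-sensitive losses, and the normalized Hamming loss used in [4].

### 4.1 From Representation Quality to Encryption

We use a quality measure of the same form as that of [1], with logarithmic loss and efficient heads. We omit the centering by the ideal risk.

**Definition 1.** Let $V_n$ be a random string of polynomial length and let $Z_n\in[L]$ be jointly distributed with it. The **efficient representation quality** of $V$ on $I$ is

$$
\eta_I(V)=\inf_h\ \liminf_{n\in I}\ \mathbb E\big[-\ln h(V_n)_{Z_n}\big].
$$

The infimum is over efficient deterministic *heads* $h$ that output rational probability vectors on $[L]$.

Clearly $0\le\eta_I(V)\le\ln L$. We apply the definition with $V$ equal to everything that a uni-modal learner sees.

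**Theorem 1.** *If a task family has a constant computational gap $\gamma>0$ on $I$, then public-key encryption exists on an infinite subset of $I$.*

**Remark.** The public key is a list of first modalities, and the secret key is the list of matching second modalities. The sender draws a target and labels all inputs but the last. For the last input it sends either a true label or a sample from a head that nearly attains $\eta_I(V)$. The receiver decrypts by running the multi-modal learner. The theorem allows this learner to use both modalities at test time, and it places no condition on the value of the uni-modal risk.

### 4.2 A Converse with a One-Bit Modality

**Theorem 2.** *Suppose that public-key encryption exists on $I$. Then there is a task family in which $x^{(2)}$ is one uniform bit, the label is a deterministic two-bit function of $x^{(1)}$, and the following hold on $I$ for the normalized Hamming loss.*

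1. *An efficient $\{1,2\}$-learner has risk $\mathrm{negl}(n)$ and uses only $x^{(1)}$ at test time.*
2. *Every efficient $\{1\}$-learner and every efficient $\{2\}$-learner has risk at least $1/2-\mathrm{negl}(n)$.*

The two theorems combine into a characterization.

**Corollary 1.** *The following are equivalent.*

- *Some task family has a positive constant computational gap on an infinite set.*
- *Public-key encryption exists on an infinite set.*
- *On some infinite set, a task family with a one-bit second modality has every gap $\gamma<1/2$.*

In Theorem 2 the link is random and hidden from the learner. With a fixed link, so short a modality cannot help.

**Proposition 1.** *Suppose that the link is determined by $n$ and that $x^{(2)}$ has $O(\log n)$ bits. For every efficient $\{1,2\}$-learner $\Lambda$ and every positive polynomial $p$, some efficient $\{1\}$-learner has risk at most $r_n(\Lambda)+1/p(n)$.*

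### 4.3 A Separation in a Linear Model

Theorem 1 says that a separating task can be turned into a cryptosystem. The task itself can still be simple.

Let $q=q(n)$ be a prime with $n^{\omega(1)}\le q\le 2^n$, for example $q\approx n^{\log\log n}$. It sets the numerical precision through the grid $\mathbb G=\{0,1/q,\dots,(q-1)/q\}$. Put $J=\lceil\log_2q\rceil$, and take a vocabulary of $d=40nJ$ words.

Fix any non-constant activation $\psi:\mathbb R/\mathbb Z\to[L]$ that is constant on each of $K_\psi$ half-open arcs partitioning the circle. A square wave is one example. Let $\chi$ be the normal distribution $N(0,n)$ rounded to the nearest integer. The data are generated as follows.

- **Link.** The dictionary $\mathbf A\in\mathbb G^{n\times d}$ has independent uniform entries.
- **Target.** The weight vector is $w\sim\chi^n$.
- **Counts.** Draw $j$ uniformly from $\{0,\dots,J\}$. The word counts $s\in\mathbb Z^d$ are independent Poisson variables of mean $4^j/d$, so the expected document length is $4^j$.
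- **Example.** Draw an offset $u$ uniformly from $\mathbb G$, and set

$$
x^{(2)}=s,\qquad x^{(1)}=(u,\mathbf As),\qquad y=\psi\big(u+\langle w,\mathbf As\rangle\big). \tag{3}
$$

We use the zero-one loss. Let $r_\psi=1-\max_a|\psi^{-1}(a)|$, where $|\cdot|$ is Lebesgue measure. Up to $K_\psi/q$, this is the risk of the best constant prediction.

**Assumption 3 (LWE).** Let $w\sim\chi^n$. Any polynomial number of samples $(b,\langle w,b\rangle+\epsilon\bmod q)$, with independent uniform $b\in\mathbb Z_q^n$ and $\epsilon\sim\chi$, is indistinguishable from uniform by efficient tests.

This is LWE in normal form [19], with a modulus that need only be slightly superpolynomial. It follows from the worst-case quantum hardness of approximating lattice problems within a factor $q\cdot\mathrm{poly}(n)$ [15, 20].

**Theorem 3.** *In the model (3), the following hold for all large $n$.*

1. *For every $\varepsilon\in(0,1)$ there is a $\{1,2\}$-learner that uses $O(ndJ+nJ/\varepsilon)$ examples and time $\mathrm{poly}(n,1/\varepsilon)$, with this guarantee. For every $\mathbf A\in\mathbb G^{n\times d}$ and every $w\in\mathbb Z^n$, with probability $1-\mathrm{negl}(n)$, it outputs a neuron $(u,v)\mapsto\psi(u+\langle\hat w,v\rangle)$ of risk at most $\varepsilon$. It is not given $\mathbf A$.*
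2. *Under Assumption 3, the predictor of any efficient $\{1\}$-learner has risk at least $r_\psi-o(1)$, except with negligible probability. This holds even if the learner is given $\mathbf A$.*
3. *Every predictor that reads only $x^{(2)}$ has risk at least $r_\psi-K_\psi/q$.*

**Remark.** The latent variable is the phase $\langle w,\mathbf As\rangle\bmod1$. It is a linear function of the embedding with weights $w$, and a linear function of the counts with weights $\mathbf A^\top w$. Short documents determine the latter weights roughly, and each longer scale adds one bit of precision. A learner without the counts cannot continue this refinement on long documents.

For the balanced square wave, training with the counts lowers the error from $1/2-o(1)$ to any inverse polynomial. The theorem also holds if the embedding is reduced modulo one. Indeed, the learner in part 1 uses only this residue, and the reduction cannot help a uni-modal learner. In that version the inputs lie in the unit cube, and the target is a network with one hidden layer of $O(1+\|w\|_1)$ threshold units.

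## 5 Discussion

Naturalness is not a formal property. In (3), the modalities are related by a random linear map, the target is one neuron, and no field of an example stores a key or a ciphertext. The least realistic feature is the range of document lengths. It is superpolynomial, although each count typically takes only $O(\log q)$ bits.

Theorem 1 treats constant gaps and gives non-uniform encryption on infinitely many sizes. We do not know whether it extends to all inverse-polynomial gaps or to all large sizes.

The theorem also depends on exact redundancy. Let $F_\kappa$ be a pseudorandom function and let $x^{(1)}$ be uniform. With probability $1-1/n$, set $x^{(2)}=\perp$ and $y=F_\kappa(x^{(1)})$. Otherwise let $x^{(2)}=(i,b)$ be uniform and set $y=\kappa_i\oplus b$. The second modality lowers the Bayes risk by only $1/(2n)$. Yet it reveals $\kappa$, while a uni-modal learner sees only noisy pseudorandom labels. So one-way functions already give a separation once this small violation of (1) is allowed.

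## 6 Conclusion

Measuring the logarithmic loss of the best efficient head identifies what a purely computational benefit of multi-modality requires. A constant benefit is possible exactly when public-key encryption is. Under LWE, the benefit already appears for word counts, their linear embedding and a single periodic neuron.

# Appendices

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

We first show that a head of nearly optimal quality simulates the label.

**Lemma 1.** *For every rational $\beta\in(0,1)$ there are an efficient head $h$ and an infinite set $I'\subseteq I$ with the following property. If $\tilde Z$ is drawn from $h(V)$, then every efficient test $D$ satisfies*

$$
\big|\Pr[D(V,Z)=1]-\Pr[D(V,\tilde Z)=1]\big|\le\beta\qquad\text{for all large }n\in I'.
$$

*Proof.* Write $\eta=\eta_I(V)$, and let $R_n(h)$ be the expected logarithmic loss of $h$. By Definition 1 there is a head $h$ for which

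$$
I'=\{n\in I:R_n(h)<\eta+\beta^2/8\}
$$

is infinite.

Suppose that some $D$ has advantage above $\beta$ on an infinite set $I''\subseteq I'$. Fix its coins and, where needed, negate its output. Then $D$ is deterministic, and on $I''$

$$
\mathbb E\big[D(V,Z)-\bar D(V)\big]>\beta,\qquad\text{where }\bar D(V)=\sum_z h(V)_z\,D(V,z).
$$

Define

$$
h'(V)_z=h(V)_z\Big(1+\frac\beta2\big(D(V,z)-\bar D(V)\big)\Big).
$$

These entries are nonnegative and sum to one, so $h'$ is an efficient head. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, on $I''$ we have

$$
R_n(h')\le R_n(h)-\frac{\beta^2}2+\frac{\beta^2}4<\eta-\frac{\beta^2}8 .
$$

This contradicts the definition of $\eta$. $\square$

We also need Yao's XOR lemma, in Levin's form [21].

**Lemma 2.** *Let $c_n$ be a bit jointly distributed with a string $Y_n$ of polynomial length, and let $\beta<1$ be constant. Suppose that every efficient $D$ has $|\mathbb E(-1)^{D(Y)+c}|\le\beta$ for all large $n\in I'$. Then, for $t\le\mathrm{poly}(n)$ independent copies, every efficient $D$ satisfies on $I'$*

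$$
\big|\mathbb E(-1)^{D(Y_1,\dots,Y_t)+c_1+\dots+c_t}\big|\le\beta^t+\mathrm{negl}(n).
$$

For a uniform bit $c$, the correlation in Lemma 2 equals the advantage in distinguishing $c=0$ from $c=1$.

**Step 1: a statistic that detects simulated labels.** We may assume that $\gamma$ is rational. Let $\Lambda$ be the learner in (2), and let $m$ be its sample size. Run the learning experiment with test example $(\mathbf x_{m+1},y_{m+1})$, and draw $i$ uniformly from $[k]$. Set

$$
V=\big(x^{(1)}_1,\dots,x^{(1)}_{m+1},\,y_1,\dots,y_m,\,i\big),\qquad Z=y_{m+1}[i].
$$

Let $a$ be the $i$-th action of $\Lambda$, so that $\mathbb E\,\ell(a,Z)=r_n(\Lambda)$.

Put $\alpha=\gamma/2$ and $\beta=\alpha^2/4$, and take $h$ and $I'$ from Lemma 1. Let $a'(V)$ be an action minimizing $\sum_zh(V)_z\,\ell(\cdot,z)$. Define

$$
\Delta(z)=\ell(a'(V),z)-\ell(a,z)\in[-1,1].
$$

Computing $a'(V)$ for every value of $i$ is an efficient $\{1\}$-learner. Hence (2) gives $\mathbb E\Delta(Z)\ge\gamma$ for large $n\in I'$.

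Given $V$ and $a$, the simulated label $\tilde Z$ has law $h(V)$. The choice of $a'$ therefore gives $\mathbb E\Delta(\tilde Z)\le0$.

**Step 2: a weak scheme.**

- *Key generation.* Sample $\omega$ and $m+1$ inputs. Publish their first modalities, and keep the complete inputs as the secret key.
- *Encryption of $c$.* Sample $\tau$, the labels and $i$. Send $(V,Z)$ if $c=0$ and $(V,\tilde Z)$ if $c=1$.
- *Decryption of $(V,z)$.* Run $\Lambda$ to obtain $a$. Output $0$ with probability $(1+\Delta(z))/2$, and output $1$ otherwise.

By (1) and the independence of $\omega$ and $\tau$, encryption needs only the public key, and $(V,Z,a)$ has the same law as in Step 1. For uniform $c$, decryption is correct with probability

$$
\frac12+\frac{\mathbb E\Delta(Z)-\mathbb E\Delta(\tilde Z)}4\ \ge\ \frac{1+\alpha}2 .
$$

The public key is part of $V$. By Lemma 1, every efficient adversary has advantage at most $\beta$ for large $n\in I'$.

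To encrypt a given bit $\mu$, encrypt a uniform bit $c$ and append $c\oplus\mu$. The advantage is still at most $\beta$. The probability of correct decryption is now the same for both values of $\mu$.

**Step 3: amplification.** Every copy of a scheme below uses independent keys.

First split the message into $t=\lceil\log_2n\rceil$ random XOR shares and encrypt each share. Decryption is correct with probability at least $(1+\alpha^t)/2$. By Lemma 2, the advantage is at most $\beta^t+\mathrm{negl}(n)$.

Next repeat this scheme $R=\lceil n\alpha^{-2t}\rceil$ times and decrypt by majority. Since $\alpha$ is constant, $R$ is polynomial in $n$. By Hoeffding's inequality, the decryption error is at most $\exp(-R\alpha^{2t}/2)\le e^{-n/2}$. By a hybrid argument, the advantage is at most

$$
R\beta^t+\mathrm{negl}(n)\le 2n\,4^{-t}+\mathrm{negl}(n)\le\frac2n+\mathrm{negl}(n),
$$

which is eventually below $1/2$.

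Finally, split the message into $n$ XOR shares and encrypt each with the last scheme. The decryption error is at most $ne^{-n/2}$. By Lemma 2, the advantage is at most $2^{-n}+\mathrm{negl}(n)$. This is public-key encryption on $I'$. $\square$

### A.2 Proof of Theorem 2

Public-key encryption implies one-way functions, and hence a pseudorandom function $F_\kappa:\{0,1\}^n\to\{0,1\}$ with a key of polynomial length [22, 23, 24]. These reductions work size by size, so $F$ is secure on $I$. We encrypt strings bit by bit. Let $S$ be the length of a secret key and $C$ the length of an encryption of $\kappa$.

**The family.** The link is a key pair $(pk,sk)$. The target is $(\kappa,\rho)$, where $\kappa$ is a random key for $F$ and $\rho$ is a string of encryption coins. Draw $i\in[C]$, $j\in[S]$, $u\in\{0,1\}^n$ and $b\in\{0,1\}$ uniformly and independently. Set

$$
x^{(2)}=b,\qquad x^{(1)}=(pk,\,i,\,j,\,u,\,sk_j\oplus b),
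$$

$$
y=\big(F_\kappa(u),\ F_\kappa(u)\oplus\mathrm{Enc}(pk,\kappa;\rho)_i\big).
$$

The target is independent of the link, and $y$ is a function of the target and $x^{(1)}$. So (1) holds.

**Learning from both modalities.** Each example reveals $sk_j$. The XOR of its two label bits reveals the $i$-th bit of the ciphertext. After $n(C+S)$ examples, every $i$ and every $j$ has appeared, except with probability at most $(C+S)e^{-n}$. The learner then decrypts $\kappa$. Knowing $\kappa$ and the ciphertext, it computes the test label from $x^{(1)}$.

**Learning from one modality.** When $b$ is masked, $sk_j\oplus b$ is a fresh uniform bit. The experiment for a $\{1\}$-learner, including the test label, can therefore be generated from $pk$, the ciphertext and oracle access to $F_\kappa$.

Replace the ciphertext by an encryption of zeros, and then replace $F_\kappa$ by a random function. The first change is undetectable by the security of the encryption, and the second by the security of $F$. So the risk changes negligibly.

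In the final experiment, the test value of $u$ is new except with probability $m2^{-n}$. If it is new, each label bit is uniform given the learner's view. The risk is therefore at least $1/2-\mathrm{negl}(n)$.

The bits $x^{(2)}$ are uniform and jointly independent of all the labels. A $\{1\}$-learner can thus simulate any $\{2\}$-learner with its own coins, and the same bound applies. $\square$

### A.3 Proof of Proposition 1

We use the leakage simulation lemma [25]. For every random pair $(X,B)$ with $B\in\{0,1\}^b$, every size bound $\sigma$ at least the length of $X$, and every $\xi>0$, there is a randomized circuit $\mathrm{Sim}$ of size $\mathrm{poly}(\sigma,2^b,1/\xi)$ such that no circuit of size $\sigma$ distinguishes $(X,B)$ from $(X,\mathrm{Sim}(X))$ with advantage above $\xi$.

Apply it to $(x^{(1)},x^{(2)})$ with $\xi=1/((m+1)p(n))$. Take a polynomial $\sigma$ large enough to sample one label, run $\Lambda$ and evaluate its loss. Let $\Lambda'$ run $\Lambda$ with every second modality supplied by $\mathrm{Sim}$. This learner is efficient because $b=O(\log n)$.

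Replace the true second modalities by simulated ones in the $m+1$ inputs, one at a time. The link is fixed, so the input being changed is independent of the target and of all other examples. These can therefore be hard-wired at values that maximize the difference in expected loss.

The remaining test labels the given input, runs $\Lambda$, and accepts with probability equal to the loss. It has size at most $\sigma$. Each replacement thus changes the risk by at most $\xi$, and the total change is at most $1/p(n)$. $\square$

### A.4 Proof of Theorem 3

#### Part 1: learning from both modalities

**Exposing the latent phase.** Since $\psi$ is not constant, the indicator of some class $a$ has a nonzero Fourier coefficient at some frequency $\nu\ge1$. Call this coefficient $c_\infty$. The Riemann sums

$$
c_q=\frac1q\sum_{u\in\mathbb G}\mathbf 1[\psi(u)=a]\,\mathrm e(-\nu u)
$$

converge to $c_\infty$. So for large $n$ we have $|c_q|\ge|c_\infty|/2$ and $q>\nu$.

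Put $\theta=\nu\mathbf A^\top w\in q^{-1}\mathbb Z^d$ and $W=\mathbf 1[y=a]\,\mathrm e(-\nu u)$. A shift by $\langle w,\mathbf As\rangle$ permutes $\mathbb G$ modulo one. Hence

$$
\mathbb E[W\mid s]=c_q\,\mathrm e(\langle\theta,s\rangle). \tag{4}
$$

The learner does not observe the scale $j$. It draws a scale for each example from the explicit conditional law of $j$ given $s$. Since $(u,y)$ is independent of $j$ given $s$, this reproduces the true joint law. From $2N(J+1)$ examples the learner thus obtains $N$ independent examples of every scale, except with probability at most $(J+1)e^{-N/4}$. We will take $N=\Theta(nd)$.

**Learning the encoder of the counts.** The learner runs stages $j=0,\dots,J$, starting from $\hat\theta=0$. Let $\delta\in[-1/2,1/2]^d$ represent $\theta-\hat\theta$ modulo one. We maintain the invariant

$$
\|\delta\|_\infty\le2^{-j-1}\qquad\text{at the start of stage }j. \tag{5}
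$$

It holds trivially for $j=0$.

Stage $j$ uses only the examples of scale $j$, which are independent of the current $\hat\theta$. Write $\lambda=4^j/d$ and $U=W\,\mathrm e(-\langle\hat\theta,s\rangle)$. Define

$$
T=\mathbb E[U],\qquad T_i=\mathbb E\Big[U\,\frac{s_i-\lambda}{\sqrt\lambda}\Big]\quad(i\in[d]).
$$

A Poisson variable $X$ of mean $\lambda$ satisfies $\mathbb E[z^X]=e^{\lambda(z-1)}$ and $\mathbb E[Xz^X]=\lambda ze^{\lambda(z-1)}$. Together with (4), these identities give

$$
T=c_q\exp\Big(\lambda\sum_{i=1}^d\big(\mathrm e(\delta_i)-1\big)\Big),\qquad
\mathrm e(\delta_i)=1+\frac{T_i}{\sqrt\lambda\,T}. \tag{6}
$$

By (5), $\lambda\|\delta\|_2^2\le1/4$. Since $1-\cos 2\pi t\le2\pi^2t^2$, it follows that

$$
|T|\ge|c_q|\,e^{-\pi^2/2}\ge c_0,\qquad\text{where }c_0=e^{-5}|c_\infty|/2 .
$$

The variables defining $T$ and $T_i$ have second moment at most one. In particular $|T_i|\le1$. Let $\xi=c_0^2/(8\sqrt d)$. Apply the median-of-means estimator to real and imaginary parts. With $N=\Theta(n/\xi^2)=\Theta(nd)$ examples, each of the estimates $\hat T,\hat T_i$ has error at most $\xi$, except with probability $e^{-n}$.

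When all these estimates are accurate, $|\hat T|\ge c_0/2$, and

$$
\Big|\frac{\hat T_i}{\hat T}-\frac{T_i}T\Big|\le\frac{2\xi}{c_0}+\frac{2\xi}{c_0^2}\le\frac1{2\sqrt d}.
$$

By (6), the number $\zeta_i=1+\hat T_i/(\sqrt\lambda\,\hat T)$ is then within $2^{-j-1}$ of $\mathrm e(\delta_i)$.

A point within distance $\rho\le1/2$ of a unit complex number differs from it in argument by at most $\arcsin\rho\le\pi\rho/2$. So $\arg(\zeta_i)/(2\pi)$ is within $2^{-j-3}$ of $\delta_i$ modulo one. The learner adds this value to $\hat\theta_i$ and rounds to a multiple of $2^{-j-3}$. This establishes (5) for $j+1$.

After stage $J$, the error is at most $2^{-J-2}\le1/(4q)$. Rounding to the grid therefore recovers $\theta$ modulo one exactly. A union bound over the $(d+1)(J+1)$ estimates shows that the failure probability is negligible.

**Learning the encoder of the embedding.** Take $N'=\lceil(n\ln q+n)/\varepsilon\rceil$ fresh examples, with counts $s$ and embeddings $v=\mathbf As$. Each gives a linear equation for $w$ over the field $\mathbb Z_q$:

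$$
\nu\,\langle w,qv\rangle\equiv\langle q\theta,s\rangle\pmod q .
$$

Gaussian elimination finds a solution $\hat w$. Since $\nu$ is invertible modulo $q$, we have $\langle\hat w,v\rangle\equiv\langle w,v\rangle\pmod 1$ on all $N'$ examples.

There are $q^n$ candidates for $\hat w$. The probability that some candidate satisfies all these congruences, yet violates a fresh one with probability above $\varepsilon$, is at most $q^n(1-\varepsilon)^{N'}\le e^{-n}$. Whenever the congruence holds, $\psi(u+\langle\hat w,v\rangle)$ is the true label. This proves part 1.

#### Part 2: hardness without the counts

Let $Q=\{0,\dots,q-1\}^n$ and $\mathbf B=q\mathbf A$. The columns $b_1,\dots,b_d$ of $\mathbf B$ are independent and uniform in $Q$. Call $\mathbf B$ *good* if every $r\in Q$ can be written over the integers as $r=\mathbf Bt$, with $t\in\mathbb Z^d$ and $\|t\|_\infty\le4n$.

**Lemma 3.** *For large $n$, the matrix $\mathbf B$ is good with probability at least $1-e^{-d/200}$.*

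*Proof.* Let $S_i$ be the set of subset sums of $b_1,\dots,b_i$, with $S_0=\{0\}$. Call step $i$ *doubling* if $b_i\notin S_{i-1}-S_{i-1}$. In that case $|S_i|=2|S_{i-1}|$. We have $|S_d|\le(dq)^n$, and $d\le q$ for large $n$. So there are at most $2nJ=d/20$ doubling steps.

Let $\pi_i$ be the fraction of $Q$ that lies outside $S_i-S_i$. It is non-increasing in $i$, and it is the conditional probability that step $i+1$ is doubling. If $\pi_d>1/10$, then

$$
\sum_{i=1}^d\big(\mathbf 1[\text{step }i\text{ is doubling}]-\pi_{i-1}\big)\le-\frac d{20}.
$$

The summands are martingale differences, each with conditional range of length one. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-d/200}$.

Now suppose that $\pi_d\le1/10$. The set $G=Q\cap(S_d-S_d)$ has at least $0.9q^n$ points. Let $\mathbf e_l$ be a coordinate vector and let $c$ be an integer with $0\le c\le(q-1)/2$. The sets $G$ and $G+c\,\mathbf e_l$ lie in a common box with at most $1.5q^n$ points, so they intersect.

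Hence $c\,\mathbf e_l\in G-G$, which gives $c\,\mathbf e_l=\mathbf Bt$ with $\|t\|_\infty\le2$. Since $q$ is odd, every $r\in Q$ is a sum of $2n$ such vectors. $\square$

**Lemma 4.** *Let $\mathbf B$ be good, let $s$ have scale $j$, and let $r$ be uniform in $Q$ and independent of $s$. The total variation distance between $\mathbf Bs$ and $\mathbf Bs+r$ is at most $2nd^{3/2}2^{-j}$.*

*Proof.* If $X$ is Poisson with mean $\lambda$, then $\Pr[X+1=i]=(i/\lambda)\Pr[X=i]$ for all $i\ge0$. So the distance between $X$ and $X+1$ is $\frac12\mathbb E|X/\lambda-1|\le1/(2\sqrt\lambda)$. By the triangle inequality, the distance between $s$ and $s+t$ is at most $\|t\|_1/(2\sqrt\lambda)$ for every $t\in\mathbb Z^d$.

For each value of $r$, choose $t$ with $\mathbf Bt=r$ and $\|t\|_1\le4nd$. Substitute $\lambda=4^j/d$ and average over $r$. $\square$

**The simulator.** Put $J_0=\lceil\sqrt{J\log_2n}\,\rceil$. Since $J/\log n\to\infty$, we have

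$$
2^{J_0}=n^{\omega(1)},\qquad 4^{J_0}=q^{o(1)},\qquad J_0=o(J). \tag{7}
$$

We are given pairs $(b,f)\in Q\times\{0,\dots,q-1\}$ that are either LWE samples or uniform. The first $d$ pairs supply the columns of $\mathbf B$ and a vector $\mathbf f\in\mathbb Z^d$. To simulate an example, draw $j$, $s$ and $u$ as in (3), and proceed as follows.

- If $j\le J_0$, output the input $(u,\mathbf Bs/q)$ and the label $\psi(u+\langle\mathbf f,s\rangle/q)$.
- If $j>J_0$, take a fresh pair $(b,f)$ and let $r\in Q$ represent $b-\mathbf Bs$ modulo $q$. Output the input $(u,(\mathbf Bs+r)/q)$ and the label $\psi(u+f/q)$.

**The LWE case.** We show that the simulated examples are statistically close to real ones. At most $K_\psi$ points $u\in\mathbb G$ have $\psi(u)\ne\psi(u+1/q)$. Therefore, for all integers $t$ and $t'$,

$$
\Pr_u\big[\psi(u+t/q)\ne\psi(u+t'/q)\big]\le K_\psi\,|t-t'|/q. \tag{8}
$$

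Here $\mathbf f\equiv\mathbf B^\top w+\boldsymbol\epsilon\pmod q$. Except with negligible probability, $\mathbf B$ is good and $\|\boldsymbol\epsilon\|_\infty\le n$. Fix such $\mathbf B$ and $\boldsymbol\epsilon$, and fix $w$. The simulated examples are then i.i.d.

For $j\le J_0$, the input has the correct law. By (8), the label differs from the true one with probability at most

$$
K_\psi\,\mathbb E|\langle\boldsymbol\epsilon,s\rangle|/q\le K_\psi\,n\,4^{J_0}/q .
$$

This is negligible by (7).

For $j>J_0$, the vector $r$ is uniform in $Q$ and independent of $s$. By Lemma 4 and (7), the input is negligibly far from its correct law. Moreover $\mathbf Bs+r\equiv b\pmod q$, so $f\equiv\langle w,\mathbf Bs+r\rangle+\epsilon$ for a fresh $\epsilon\sim\chi$. By (8), the simulated label differs from the true label of this input with probability at most $K_\psi\mathbb E|\epsilon|/q$, which is negligible.

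Thus any polynomial number of simulated examples, jointly with $\mathbf A$, is negligibly far in total variation from the real ones.

**The uniform case.** Given $\mathbf B$ and $\mathbf f$, the simulated examples are again i.i.d. For $j>J_0$, the label is independent of the input. Each class $a$ then has probability within $K_\psi/q$ of $|\psi^{-1}(a)|$. So every predictor has error at least $r_\psi-\varepsilon_n$, where

$$
\varepsilon_n=\frac{J_0+1}{J+1}+\frac{K_\psi}q=o(1).
$$

**The distinguisher.** Run the learner on $\mathbf A$ and simulated examples. Evaluate its predictor on $n$ further simulated examples. Accept if the empirical error is below $r_\psi-\varepsilon_n-n^{-1/4}$.

In the uniform case, Hoeffding's inequality bounds the acceptance probability by $e^{-2\sqrt n}$. Let $p_n$ be the probability that, on real data, the predictor has risk below $r_\psi-\varepsilon_n-2n^{-1/4}$. In the LWE case, the acceptance probability is at least $p_n-\mathrm{negl}(n)$. Assumption 3 forces $p_n$ to be negligible. This proves part 2.

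#### Part 3: the counts alone

Given $\mathbf A$, $w$ and $s$, the value $u+\langle w,\mathbf As\rangle\bmod1$ is uniform on $\mathbb G$. So $y$ is independent of $s$, and every predictor based on $s$ has risk at least $r_\psi-K_\psi/q$. $\square$

## B The Separations under the Earlier Definition

Karchmer [4] draws the privileged modality from a fixed distribution. A random channel produces the other modality from it, and an independent random channel produces the label from that modality. Both of our families have this form.

His definition of a separation has two requirements. First, with inverse-polynomial probability, a polynomial-time bimodal learner must find a uni-modal predictor of risk at most $1/2-1/\mathrm{poly}(n)$. Second, for every polynomial $t$, every time-$t$ learner using either single modality must have risk above $1/2-1/t(n)$ with probability at least $1-1/t(n)$.

Theorem 3 meets both requirements for large $n$ when $\psi$ assigns four different classes to the four quarters of the circle, since then $r_\psi=3/4$.

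The family of Theorem 2 meets them for large $n$ whenever the encryption scheme is uniform and secure at all large sizes. The first requirement is immediate. For the second, suppose that a uni-modal learner reaches risk at most $1/2-1/t$ with probability at least $1/t$, for infinitely many $n$. Test whether its empirical loss on $nt^2$ fresh examples is below $1/2-1/(2t)$. At those sizes, the test accepts with probability at least $1/t-\mathrm{negl}(n)$ in the real experiment. It accepts with negligible probability in the final experiment of Appendix A.2. This contradicts the indistinguishability of the two experiments.
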